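# A Direct Proof of the Data-Driven Sub-Optimal LQ Regulator Theorem for Linear Input-Delay Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Ayaka, Namba, and Takaba gave a linear matrix inequality (LMI) condition for data-driven sub-optimal linear quadratic (LQ) regulation of linear discrete-time systems with a known input delay and a quadratic bound on the noise in the data. This paper proves their theorem by evaluating the LMI on a single vector. The evaluation writes the closed-loop Lyapunov difference, less the stage cost, as a sum of three nonnegative terms that vanish together only at the origin. The proof needs neither their expanded matrix S-lemma nor the Schur complement formula, and it avoids a positivity condition that the original derivation leaves unverified. As a separate result, we show that the LMI condition is also necessary for informativity with a common quadratic Lyapunov function, provided that the noise bound is strictly concave and some model is consistent with the data.

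**Keywords:** data-driven control; data informativity; input delay; LQ regulator; linear matrix inequality

## 1. Introduction

Noisy measurements rarely determine a plant uniquely, so a controller designed from them has to work for a whole family of models. The informativity framework of van Waarde *et al.* [2] asks when the data admit such a controller. For noise satisfying a quadratic bound, the answer can often be expressed as an LMI [3, 4].

When the plant has a known input delay, storing the past inputs in the state removes the delay without adding unknown parameters. Ayaka, Namba, and Takaba [1, Theorem 2] used this structure to obtain an LMI condition under which one feedback gain stabilizes every model consistent with the data and meets a prescribed bound on the LQ cost.

In this paper, we give a shorter proof of that theorem. The argument in [1] converts the Lyapunov inequality into a dual inequality containing the inverse of an auxiliary matrix $\Pi$. It then expands this inequality in three further matrices, applies an expanded matrix S-lemma, and removes $\Pi^{-1}$ by repeated Schur complements. The theorem is obtained by reading this chain backwards. That requires $\Pi>0$, which is used in [1] but is not deduced from the non-strict LMI. We instead substitute one vector, built from the current and next closed-loop states, into the LMI.

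Several earlier works are related to ours. The method of [1] extends the delay-free designs of van Waarde, Camlibel, and Mesbahi [3], whose $H_2$ result secures the invertibility of the analogous block by a separate LMI. Bisoffi, De Persis, and Tesi [5] developed an approach based on Petersen's lemma. Dinh *et al.* [6] combined that lemma with Schur complements to stabilize single-input single-output delay systems, without an LQ cost. We know of no proof of the theorem of [1] other than the original one.

Two ingredients of our vector are familiar. Inserting the model into its second block is the substitution used in the easy direction of the matrix S-lemma [3], and in [1, Appendix A]. Its free blocks are chosen by the quadratic minimization that underlies the Schur complement [7, Appendix A.5.5]. Performing both operations at once on a vector makes the dual inequality and $\Pi^{-1}$ unnecessary.

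The contributions are as follows. Firstly, we prove the theorem of [1], under its original hypotheses, from one identity. Secondly, we obtain the strict Lyapunov inequality from the non-strict LMI, which also justifies $\Pi>0$. Thirdly, under the noise assumption of [1], we derive the converse from the same identity and the classical lemmas of Yakubovich and Finsler. The converse plays no part in the proof of the main theorem.

Section 2 states the problem, and Section 3 records the Lyapunov argument for a fixed model. Section 4 contains the proof of the main theorem. Section 5 gives an example that can be checked by hand, and Section 6 concludes. The converse is proved in Appendix A.

## 2. Problem Formulation

We write $\operatorname{col}(\cdot)$ for vertical stacking and $\|\cdot\|$ for the Euclidean norm. Inequalities between symmetric matrices are in the sense of definiteness.

### 2.1. Data-based System Description

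The plant is

$$
x_{t+1}=Ax_t+Bu_{t-d},\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,
$$

with $(A,B)$ unknown. An experiment of length $T$ yields the data $\mathcal D=(X_+,X_-,U_-^d)$. The columns of these three matrices are $x_{t+1}$, $x_t$, and $u_{t-d}$, respectively, for $t=t_0,\dots,t_0+T-1$. They obey

$$
X_+=AX_-+BU_-^d+W_-
$$

for an unknown noise matrix $W_-$. The standing assumptions of [1] are the following.

**Assumption 1.** The dimension $n$ and the delay $d\ge1$ are known.

**Assumption 2.** For a known symmetric matrix $\Phi$ whose lower right $T\times T$ block satisfies $\Phi_{22}<0$,

$$
\begin{bmatrix}I\\W_-^\top\end{bmatrix}^{\top}\Phi\begin{bmatrix}I\\W_-^\top\end{bmatrix}\ge0. \tag{1}
$$

Define

$$
\Psi=\begin{bmatrix}\Psi_a&\Psi_b^\top\\ \Psi_b&\Psi_c\end{bmatrix}
=\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-^d\end{bmatrix}\Phi\begin{bmatrix}I&X_+\\0&-X_-\\0&-U_-^d\end{bmatrix}^{\top},
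\qquad
\psi(\eta,z)=\begin{bmatrix}\eta\\z\end{bmatrix}^{\top}\Psi\begin{bmatrix}\eta\\z\end{bmatrix},
$$

where $\Psi_a$ is $n\times n$, $\eta\in\mathbb R^n$, and $z\in\mathbb R^{n+m}$. We identify a model $(A,B)$ with $Z=[A\ \ B]^\top$. Its residual $X_+-AX_--BU_-^d$ satisfies (1) exactly when $Z$ belongs to

$$
\Sigma_{\mathcal D}=\{Z\mid \psi(\eta,Z\eta)\ge0\ \text{ for all }\eta\in\mathbb R^n\}. \tag{2}
$$

This is the set of models consistent with the data. By Assumption 2, it contains the true plant.

### 2.2. Sub-Optimal Linear Quadratic Regulator Problem

Let $N=n+md$, and introduce the augmented state $X_t=\operatorname{col}(x_t,u_{t-d},\dots,u_{t-1})\in\mathbb R^N$. Split any $X\in\mathbb R^N$ as $X=\operatorname{col}(X_a,X_b)$, where $X_a$ consists of the first $n+m$ entries. Under the feedback $u_t=KX_t$, the closed loop is $X_{t+1}=\mathcal A_{cl}X_t$, where

$$
\mathcal A_{cl}X=\operatorname{col}\bigl(Z^\top X_a,\ X_b,\ KX\bigr). \tag{3}
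$$

If $d=1$, all blocks of size $m(d-1)$, such as $X_b$, are absent.

Given $Q=\operatorname{diag}(Q_0,\dots,Q_d)\ge0$ and $R\ge0$, the cost is

$$
J(X_0;u)=\sum_{t=0}^\infty\bigl(X_t^\top QX_t+u_t^\top Ru_t\bigr).
$$

For a prescribed $\gamma>0$, the problem is to find $K$ that makes the closed loop asymptotically stable and gives $J(X_0;u)\le\gamma\|X_0\|^2$ for all $X_0\in\mathbb R^N$.

## 3. Model-Based Sub-optimal LQR Analysis

Fix a model and a gain $K$, and consider the conditions

$$
\Delta:=S-\mathcal A_{cl}^\top S\mathcal A_{cl}-Q-K^\top RK>0,\qquad 0<S\le\gamma I_N. \tag{4}
$$

The next lemma is standard. We include its proof for completeness.

**Lemma 1.** *If (4) holds, then the closed loop is asymptotically stable and $J(X_0;u)\le\gamma\|X_0\|^2$ for all $X_0$.*

*Proof.* Along a closed-loop trajectory,

$$
X_t^\top QX_t+u_t^\top Ru_t+X_t^\top\Delta X_t=X_t^\top SX_t-X_{t+1}^\top SX_{t+1}.
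$$

Summation gives $J(X_0;u)+\sum_{t\ge0}X_t^\top\Delta X_t\le X_0^\top SX_0\le\gamma\|X_0\|^2$. This bounds the cost and, since $\Delta>0$, forces $X_t\to0$. ∎

## 4. Data-Driven Sub-optimal LQR Synthesis

The design goal is one pair $(K,S)$ that works for all consistent models.

**Definition 1** ([1, Definition 2]). The data $\mathcal D$ are *informative for sub-optimal LQR control* at level $\gamma$ if there exist $K$ and $S$ such that (4) holds for every model in $\Sigma_{\mathcal D}$.

To state the LMIs of [1], partition a symmetric matrix $P\in\mathbb R^{N\times N}$ in two ways:

$$
P=\begin{bmatrix}P_a\\P_b\end{bmatrix}
=\begin{bmatrix}\hat P_a&\hat P_{b0}^\top&\hat P_{b1}^\top\\ \hat P_{b0}&\hat P_{c00}&\hat P_{c10}^\top\\ \hat P_{b1}&\hat P_{c10}&\hat P_{c11}\end{bmatrix}.
$$

Here $P_a$ has $n+m$ rows, and the diagonal blocks on the right have sizes $n$, $m(d-1)$, and $m$. With $L\in\mathbb R^{m\times N}$, the LMIs are

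$$
M:=\begin{bmatrix}
\hat P_a-\varepsilon I-\alpha\Psi_a&-\alpha\Psi_b^\top&\hat P_{b0}^\top&\hat P_{b1}^\top&0&0&0\\
-\alpha\Psi_b&-\alpha\Psi_c&0&0&P_a&0&0\\
\hat P_{b0}&0&\hat P_{c00}-\varepsilon'I&\hat P_{c10}^\top&P_b&0&0\\
\hat P_{b1}&0&\hat P_{c10}&\hat P_{c11}-\varepsilon'I&L&0&0\\
0&P_a^\top&P_b^\top&L^\top&P&L^\top R^{1/2}&PQ^{1/2}\\
0&0&0&0&R^{1/2}L&I_m&0\\
0&0&0&0&Q^{1/2}P&0&I_N
\end{bmatrix}\ge0 \tag{5}
$$

and

$$
\begin{bmatrix}\gamma I_N&I_N\\I_N&P\end{bmatrix}>0. \tag{6}
$$

These are (24) and (25) of [1]. The block sizes above are the ones that (5) forces. In particular, we read the $n+p$ printed in [1] as $N$, and give $L$ the required $m$ rows.

We first expand the quadratic form of $M$. Put $E=\operatorname{diag}(\varepsilon I_n,\varepsilon'I_{md})$.

**Lemma 2.** *Let $P>0$, $S=P^{-1}$, and $K=LS$. Take any model $Z$, any $X,y,s\in\mathbb R^N$, and any $r\in\mathbb R^m$. Split $y=\operatorname{col}(y_0,y_1,y_2)$ into blocks of sizes $n$, $m(d-1)$, $m$, and set*

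$$
u=KX,\qquad X'=\mathcal A_{cl}X,\qquad \xi=\operatorname{col}(y_0,\ Zy_0,\ y_1,\ y_2,\ -SX,\ r,\ s).
$$

*Then*

$$
\begin{aligned}
\xi^\top M\xi+y^\top Ey+\alpha\psi(y_0,Zy_0)
={}&X^\top SX+\bigl(y^\top Py-2y^\top X'\bigr)\\
&+\bigl(\|r\|^2-2r^\top R^{1/2}u\bigr)+\bigl(\|s\|^2-2s^\top Q^{1/2}X\bigr).
\end{aligned} \tag{7}
$$

*Proof.* The upper left $4\times4$ blocks of $M$ contribute $y^\top(P-E)y-\alpha\psi(y_0,Zy_0)$. Since $P_aSX=X_a$, $P_bSX=X_b$, and $LSX=u$, the off-diagonal blocks $P_a,P_b,L$ and their transposes contribute

$$
-2\bigl(y_0^\top Z^\top X_a+y_1^\top X_b+y_2^\top u\bigr)=-2y^\top X',
$$

by (3). The lower right $3\times3$ blocks give $X^\top SX$ and the last two brackets of (7). ∎

Minimizing the three brackets in (7) now proves the main theorem.

**Theorem 1** ([1, Theorem 2]). *In the setting of Section 2, let $\gamma>0$. Suppose that a symmetric matrix $P$, a matrix $L$, and scalars $\alpha\ge0$, $\varepsilon>0$, $\varepsilon'>0$ satisfy (5) and (6). Then $\mathcal D$ is informative for sub-optimal LQR control at level $\gamma$, with $K=LP^{-1}$ and $S=P^{-1}$. This gain stabilizes every model in $\Sigma_{\mathcal D}$ and, for each such model, achieves*

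$$
J(X_0;u)\le\gamma\|X_0\|^2\qquad\text{for all }X_0\in\mathbb R^{n+md}.
$$

*Proof.* By (6), $P>0$. Evaluating (6) on $\operatorname{col}(X,-SX)$ gives $\gamma\|X\|^2>X^\top SX$ for $X\ne0$. Hence $0<S<\gamma I_N$.

Let $Z\in\Sigma_{\mathcal D}$ and $X\in\mathbb R^N$. With $y=SX'$, $r=R^{1/2}u$, and $s=Q^{1/2}X$, the right-hand side of (7) equals $X^\top SX-X'^\top SX'-u^\top Ru-X^\top QX$. Thus

$$
\boxed{\,X^\top\Delta X=\xi^\top M\xi+y^\top Ey+\alpha\,\psi(y_0,Zy_0).\,} \tag{8}
$$

All three terms are nonnegative, by (5), $E>0$, and (2).

Suppose that their sum is zero. Then $y=0$, and $M\xi=0$ because $M\ge0$. When $y=0$, the second and third blocks of $M\xi$ are $-P_aSX=-X_a$ and $-P_bSX=-X_b$. Hence $X=0$.

Therefore $\Delta>0$, so (4) holds throughout $\Sigma_{\mathcal D}$. Lemma 1 gives stability and the cost bound. ∎

**Remark 1.** The matrix inverted in [1] is $\Pi=P-PQP-L^\top RL$. It does not occur in the proof above, but its positivity follows afterwards. For any model in $\Sigma_{\mathcal D}$,

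$$
\Pi=P\bigl(\Delta+\mathcal A_{cl}^\top S\mathcal A_{cl}\bigr)P>0 .
$$

Theorem 1 does not use $\Phi_{22}<0$. With that condition, identity (7) also yields the converse. The derivation in [1] is phrased in terms of equivalences, although the theorem there asserts only sufficiency.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that $\mathcal D$ is informative at level $\gamma$ in the sense of Definition 1, with gain $K$. Then (5) and (6) have a solution with $\alpha\ge0$, $\varepsilon,\varepsilon'>0$, and $LP^{-1}=K$.*

*Proof.* See Appendix A. ∎

## 5. Numerical Example

This example shows that the hypotheses of Theorem 1 allow $M$ to be singular, and that the term $y^\top Ey$ in (8) does not by itself give strictness. Let $n=m=d=1$, $Q=I_2$, $R=1$, and

$$
X_-=[0\ \ 1],\qquad U_-^d=[1\ \ 0],\qquad X_+=[1\ \ 1],\qquad \Phi=\operatorname{diag}(0.04,-I_2).
$$

Write $b=\operatorname{col}(1,-1)$ and $c=\operatorname{col}(1,1)$. Then $\psi(\eta,z)=0.04\eta^2-\|z-c\eta\|^2$, so $\Sigma_{\mathcal D}$ is the disc $(A-1)^2+(B-1)^2\le0.04$. Choose

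$$
S=2I_2+7cc^\top,\quad K=-c^\top,\quad P=S^{-1},\quad L=KP,\quad \alpha=1,\quad \varepsilon=\varepsilon'=0.02,\quad\gamma=17.
$$

The eigenvalues of $P$ are $1/16$ and $1/2$, so (6) holds.

To check (5), write an arbitrary vector as $\xi=\operatorname{col}(y_0,\,cy_0+e,\,y_2,\,-SX,\,r,\,s)$, and put $y=\operatorname{col}(y_0,y_2)$. Expansion gives

$$
\begin{aligned}
\xi^\top M\xi={}&y^\top\bigl(P-\tfrac16bb^\top-\operatorname{diag}(0.06,0.02)\bigr)y+6\bigl(c^\top X-\tfrac16b^\top y\bigr)^2\\
&+\|e-X\|^2+(r+c^\top X)^2+\|s-X\|^2 .
\end{aligned}
$$

The eigenvalues of $P-\frac16bb^\top$ are $1/16$ and $1/6$, both larger than $0.06$. Hence $M\ge0$. By Theorem 1, $K=[-1\ \ {-1}]$ stabilizes every model in the disc, with $J\le17\|X_0\|^2$.

The form above vanishes at $y=0$, $r=0$, $X=e=s=b$, so $M$ is singular. Moreover, for $(A,B)=(1,1)$ and $X=b$, the next state is $X'=0$. The last two terms of (8) then vanish, and the whole decrease $X^\top\Delta X=2$ comes from $\xi^\top M\xi$. Such states are the ones handled by the equation $M\xi=0$ in the proof of Theorem 1.

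## 6. Concluding Remarks

We have proved the sub-optimal LQ regulator theorem of [1] from the single identity (8). Nonnegativity of its terms gives the Lyapunov inequality, and two block rows of the LMI make that inequality strict. Under the same assumptions on the delay and the noise, the LMI condition is also necessary for informativity in the sense of Definition 1. This necessity concerns a Lyapunov matrix common to all consistent models. Model-dependent Lyapunov matrices and unknown delays are not addressed here.

## Appendix A. Proof of Theorem 2

We use the following classical fact, which is needed only in this appendix.

> Let $F$ and $G$ be real symmetric matrices such that $\xi^\top F\xi>0$ for every nonzero $\xi$ with $\xi^\top G\xi\ge0$. Then $F-\alpha G>0$ for some $\alpha\ge0$.

If $G$ has a positive eigenvalue, this is the strict form of Yakubovich's S-lemma [8, Section 2.6.3]. Otherwise $G\le0$. Finsler's lemma [9] then supplies a real $\alpha$, which may be increased until it is nonnegative.

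Let $K$ and $S$ be as in Definition 1. Steps 1 and 2 below are known arguments; see the proof of [6, Theorem 1] and [4, Corollary 3.6], respectively.

*Step 1: $\Psi_c<0$.* Put $H=\operatorname{col}(X_-,U_-^d)$, so that $\Psi_c=H\Phi_{22}H^\top$. Suppose that $w^\top H=0$ for some $w\ne0$. Adding $hw^\top$ to $[A\ \ B]$ leaves the residual unchanged for every $h\in\mathbb R^n$, so the nonempty set $\Sigma_{\mathcal D}$ is unbounded. But (4) gives $\mathcal A_{cl}^\top S\mathcal A_{cl}<S$, which bounds $\mathcal A_{cl}$ and hence $[A\ \ B]$. Thus $H$ has full row rank, and $\Psi_c<0$.

*Step 2: if $\psi(\eta,z)\ge0$, then $z=Z\eta$ for some $Z\in\Sigma_{\mathcal D}$.* With $Z_c=-\Psi_c^{-1}\Psi_b$ and $\Gamma=\Psi_a-\Psi_b^\top\Psi_c^{-1}\Psi_b$, we have

$$
\psi(\eta,z)=\eta^\top\Gamma\eta+e^\top\Psi_ce,\qquad e=z-Z_c\eta .
$$

Since $\Sigma_{\mathcal D}$ is nonempty, $\Gamma\ge0$, and therefore $Z_c\in\Sigma_{\mathcal D}$. Put $g=\eta^\top\Gamma\eta$, so that $e^\top\Psi_ce\ge-g$.

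If $g=0$, then $e=0$ and we take $Z=Z_c$. If $g>0$, take $Z=Z_c+e\eta^\top\Gamma/g$. Then $Z\eta=z$, and for every $\zeta\in\mathbb R^n$,

$$
\psi(\zeta,Z\zeta)\ge\zeta^\top\Gamma\zeta-\frac{(\eta^\top\Gamma\zeta)^2}{g}\ge0
$$

by the Cauchy–Schwarz inequality.

*Step 3: the multiplier.* Set $P=S^{-1}$ and $L=KP$. Let $F$ be the matrix $M$ with $\alpha=\varepsilon=\varepsilon'=0$, and let $G=\operatorname{diag}(\Psi,0)$ have the same size. Take any nonzero $\xi=\operatorname{col}(y_0,z,y_1,y_2,v,r,s)$ with $\xi^\top G\xi=\psi(y_0,z)\ge0$.

By Step 2, $z=Zy_0$ for some $Z\in\Sigma_{\mathcal D}$. With $X=-Pv$, the vector $\xi$ has the form required in Lemma 2. Completing the squares in (7) gives

$$
\xi^\top F\xi=X^\top\Delta X+(y-SX')^\top P(y-SX')+\|r-R^{1/2}u\|^2+\|s-Q^{1/2}X\|^2 .
$$

Since $\Delta>0$, the right-hand side vanishes only if $X$, and then $y$, $r$, and $s$, are zero. This would mean $\xi=0$. Hence $\xi^\top F\xi>0$, and the classical fact gives $F-\alpha G>0$ for some $\alpha\ge0$.

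*Step 4: the remaining variables.* Replace $(P,L)$ by $((1+\delta)P,(1+\delta)L)$, which leaves the gain unchanged, and put $\varepsilon=\varepsilon'=\delta$. By continuity, $M>0$ for small $\delta>0$, so (5) holds. Since $S\le\gamma I_N$, the new $P$ satisfies $P>\gamma^{-1}I_N$. For $(p,q)\neq0$, therefore,

$$
\gamma\|p\|^2+2p^\top q+q^\top Pq=\gamma\|p+\gamma^{-1}q\|^2+q^\top(P-\gamma^{-1}I_N)q>0,
$$

which is (6). ∎
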